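\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{protocol}{Protocol}

\newcommand{\eps}{\epsilon}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\fhat}{\hat f}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator*{\E}{\mathbf{E}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\syn}{syn}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\KL}{KL}

\title{On the Cost of Verifying Heavy Fourier Characters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gur, Jahanara, Khodabandeh, Rajgopal, Salamatian and Shinkar \cite{GJK24} gave an interactive proof for learning the $t$ heaviest Fourier characters of an $n$-variate Boolean function up to error $\eps$. Their verifier uses $\poly(t/\eps)$ random examples and $\poly(n,t,1/\eps)$ time. We give a much faster verifier, and determine how its examples trade against the queries of the prover.
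\begin{itemize}
\item For every $1/\eps\le s\le\eps^{-4/3}$, there is a doubly-efficient protocol whose verifier uses $O(s)$ examples. Beyond finding and sending the list of characters, the prover makes $\Ot(\eps^{-4}/s)$ queries and sends $\Ot(\eps^{-4}/s^2)$ bits. For the best choice of $s$, the verifier runs in time $\Ot(nt+n/\eps+n^{2/3}\eps^{-4/3})$. This is subquadratic in $1/\eps$, and for $\eps\ge1/n$ it is nearly linear in the size of the necessary examples and the output.
\item The trade-off between examples and queries is optimal up to one logarithmic factor. In high dimension, certifying even a list of one character takes $\Omega(1/\eps)$ examples, and $\Omega(\eps^{-4}/s)$ queries for every $s$ in the range above. This holds for any number of rounds and any running time.
\end{itemize}
We also show that if the messages of the verifier do not depend on its labels, then $\Omega(\eps^{-8/3})$ queries are needed however large $s$ is. All results are unconditional.
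\end{abstract}

\section{Introduction}

How much work can be saved by asking an untrusted party for the heavy Fourier characters of a function? Finding these characters is the central step in many learning algorithms. With membership queries, it is done by the Goldreich--Levin algorithm \cite{GL89,KM93}. With random examples alone, it is at least as hard as learning parities with noise.

Goldwasser, Rothblum, Shafer and Yehudayoff \cite{GRSY21} introduced \emph{PAC-verification}, and showed that a prover can bridge this gap. In their \emph{interactive Goldreich--Levin protocol}, the prover has membership queries to $f\colon\F_2^n\to\{-1,1\}$, while the verifier sees only $\poly(n,1/\eps)$ uniformly random examples $(x,f(x))$. Gur et al.\ \cite[Theorem 1.1]{GJK24} removed the dependence on $n$. Their verifier uses $\poly(t/\eps)$ examples to obtain an \emph{$\eps$-top} set of $t$ characters. This means that, in absolute value, no coefficient outside the set exceeds a coefficient inside it by more than $\eps$.

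These protocols weaken the access that the verifier needs, but they do not save it any time. The verifier of \cite{GJK24} estimates fourth powers of Fourier coefficients by sampling, which takes at least on the order of $\eps^{-8}$ function values. It then obtains these values from the prover with a quadratic overhead in communication. For comparison, a single given coefficient can be estimated without any help from $\Theta(\eps^{-2})$ examples, in time $O(n/\eps^2)$.

In this work we show that, apart from reading the list, verifying \emph{all} the heavy characters is cheaper than estimating \emph{one} coefficient unaided. We also identify what this costs the prover.

\subsection{Our Results}

In this section the error probability is a constant. The notation $\Ot$ hides factors polylogarithmic in $t/\eps$ and, for running times only, in $n$.

\subsubsection{Learning Heavy Fourier Characters}

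\begin{theorem}[Time-efficient interactive Goldreich--Levin (see Theorem~\ref{thm:upper} for a formal statement)]\label{thm:intro-upper}
For every $1/\eps\le s\le\eps^{-4/3}$, there is an interactive proof for learning an $\eps$-top set of $t$ characters of any $f\colon\F_2^n\to\{-1,1\}$, in which the verifier uses $O(s)$ random examples and runs in time
\[
\Ot\bigl(n(t+s)+\eps^{-4}/s^2\bigr).
\]
The honest prover runs in time $\poly(n,t,1/\eps)$. After finding and sending the list, it makes $O(\eps^{-4}s^{-1}\log(t/\eps))$ queries and sends $\Ot(\eps^{-4}/s^2)$ bits.
\end{theorem}

The table shows the two ends of the range. The costs of the prover exclude finding and sending the list.
\begin{center}\small
\begin{tabular}{l|llll}
 & examples & prover's queries & prover's bits & verifier's time\\\hline
\cite{GJK24} & $\poly(t/\eps)$ & $\poly(t/\eps)$ & $\poly(t/\eps)$ & $\poly(n,t,1/\eps)$\\
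$s=1/\eps$ & $O(\eps^{-1})$ & $\Ot(\eps^{-3})$ & $\Ot(\eps^{-2})$ & $\Ot(nt+n\eps^{-1}+\eps^{-2})$\\
$s=\eps^{-4/3}$ & $O(\eps^{-4/3})$ & $\Ot(\eps^{-8/3})$ & $\Ot(\eps^{-4/3})$ & $\Ot(nt+n\eps^{-4/3})$
\end{tabular}
\end{center}
Taking $s=\max\{1/\eps,(\eps^4n)^{-1/3}\}$ gives a verifier that runs in time $\Ot(nt+n/\eps+n^{2/3}\eps^{-4/3})$. For $\eps\ge1/n$ this is $\Ot(n(t+1/\eps))$. Up to logarithmic factors, this is the time needed to receive $\Omega(1/\eps)$ examples and write down $t$ vectors.

The protocol has $\polylog(t/\eps)$ rounds. We also give a variant with three messages, as in \cite{GJK24}. It uses the same numbers of examples and queries, and its verifier runs in polynomial time.

\subsubsection{The Cost of Certifying a List}

Like the protocol of \cite{GJK24}, ours has two stages: the prover finds a list, and then \emph{certifies} it. The examples and queries used in the second stage do not depend on $n$. Our next result shows that no dimension-free certification protocol has a better trade-off between them, up to the factor $\log(t/\eps)$.

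\begin{theorem}[Lower bounds (see Theorem~\ref{thm:lower} for a formal statement)]\label{thm:intro-lower}
Suppose that a prover with $Q$ queries can certify a list of one character to a verifier with $s$ examples, and that $n$ is large enough. Then $s=\Omega(1/\eps)$, and $Q=\Omega(\eps^{-4}/s)$ whenever $s=o(\eps^{-2})$.

Moreover, if the messages of the verifier do not depend on the labels of its examples, then $Q=\Omega(\eps^{-8/3})$ for every $s$.
\end{theorem}

The condition in the last sentence holds for the Fourier protocol of \cite{GJK24} and for ours. For such verifiers, the two theorems determine the query complexity at every feasible sample size: it is $\widetilde\Theta(\eps^{-4}/s+\eps^{-8/3})$.

\subsection{Technical Overview}

\subsubsection{Proof Outline of Theorem~\ref{thm:intro-upper}}

\paragraph{Hiding one example in each row.}
We begin with two ideas from earlier work. The first is to hash the spectrum by a random subspace $W$ of dimension $O(\log(t/\eps))$ \cite{GOS11,GJK24}. On a typical coset of $W$, each heavy coefficient of $f$ reappears up to a sign. The second is to hide examples among the points that the prover must label \cite{GRSY21,GJK24}. We take $R$ cosets of the same subspace $W$ and sample $b$ points from each. This gives an $R\times b$ matrix of values of $f$, and the verifier can hide one example in each row.

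\paragraph{Rows that are too short.}
A coefficient of size $\eps$ is visible in a single row only if $b\gtrsim\eps^{-2}$. We use much shorter rows. For each character of $W$, we average over the rows the \emph{absolute value} of its empirical correlation with the row. A coefficient of size $\eps$ raises the expectation of this statistic by about $\Delta=\eps^2\sqrt b$, and the statistic fluctuates by about $1/\sqrt{Rb}$. It is also Lipschitz in the entries, so a prover that conceals a heavy character must alter an $\Omega(\Delta)$ fraction of the matrix. We therefore need
\[
R\cdot\eps^2\sqrt b\gtrsim1\quad\text{(lies are caught)},\qquad
\eps^2\sqrt b\gtrsim1/\sqrt{Rb}\quad\text{(the signal exceeds the noise)}.
\]
The first condition is met by $b\approx\eps^{-4}/R^2$. The second then holds as long as $R\lesssim\eps^{-4/3}$.

\paragraph{Sending one row.}
The matrix is still too large for the verifier to read. We fold it onto a single row by an interactive proof of proximity, following \cite{RVW13,RR20}. The folding is arranged so that the final check reads exactly one entry of each row. The verifier tosses its coins in advance and plants its examples at those entries.

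\subsubsection{Proof Outline of Theorem~\ref{thm:intro-lower}}

\paragraph{Lying just enough.}
Let $f$ be random, with an $O(\eps)$ bias towards a random character $\chi$. A cheating prover wants to pass $f$ off as uniformly random. Removing the whole bias would take a lie at an $\eps$ fraction of the points, which $O(1/\eps)$ examples detect. Our prover removes only the part of the bias that can be \emph{predicted from its own earlier answers}. If $m(x)$ is the posterior mean of $\chi(x)$, it lies at $x$ with probability about $\eps|m(x)|$.

After $Q$ answers, the posterior holds $O(\eps^2Q)$ bits of information about $\chi$. The examples are linearly independent, so they must share this information, and the sum of $m(x)^2$ over the examples should be $O(\eps^2Q)$. By Cauchy--Schwarz, the prover is then caught with probability $O(\eps^2\sqrt{sQ})$.

\paragraph{Messages that depend on labels.}
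A general verifier can use its labels to steer the queries of the prover. In that case $m(x)$ is not a true posterior mean, and the information argument does not apply. We replace it by a change of measure and hypercontractivity.

\subsection{Related Work}

To our knowledge, \cite{GJK24} is the best previous result on verifying heavy characters from random examples. Other work on PAC-verification treats distribution-free and statistical query learning \cite{MS23}, quantum provers \cite{CHINS24}, and connections with identity testing \cite{BDF26}.

Interactive proofs of proximity for bounded-depth computations are due to Rothblum, Vadhan and Wigderson \cite{RVW13}. Rothblum and Rothblum \cite{RR20} made their overhead polylogarithmic by folding along random affine maps, and Goldberg and Rothblum \cite{GR22} studied verifiers that have only samples. Section~\ref{sec:fold} is a variant of the protocol of \cite{RR20}, which uses checksums in the manner of \cite{RRR16}. Its communication bound is not new. We prove it because we need its particular query pattern and verifier time.

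Amir, Goldreich and Rothblum \cite{AGR25} studied proofs of proximity whose honest prover also makes few queries. For approximate Hamming weight, which amounts to a single Fourier coefficient, Couteau, Melissaris and Paris \cite{CMP26} obtain $\Ot(\eps^{-2})$ prover queries with $\Ot(1/\eps)$ verifier queries and communication. Theorem~\ref{thm:intro-lower} shows that certifying the whole spectrum to a verifier with $O(1/\eps)$ examples costs the prover a further factor of $1/\eps$.

Averages of absolute deviations are used in uniformity testing by Diakonikolas, Gouleakis, Peebles and Price \cite{DGPP18}. Acharya, Sun and Zhang \cite{ASZ18} exploit their low sensitivity for private testing, and prove lower bounds through couplings that change few samples. Our statistic and our cheating prover play analogous roles. The cheating prover must additionally work online, against adaptive and correlated queries.

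\subsection{Future Directions}
\begin{itemize}
\item We prove no lower bound on communication. Is $\Ot(\eps^{-4}/s^2)$ optimal? Can a doubly-efficient protocol reach verifier time $\Ot(n(t+1/\eps))$ when $\eps\ll1/n$?
\item Does the bound $\Omega(\eps^{-8/3})$ hold for $s\gg\eps^{-4/3}$ when messages may depend on labels?
\end{itemize}

\section{Preliminaries}

We assume that $1/\eps\ge2$ is an integer and that $1\le t\le2^n$. The weight $|G|$ of a function $G$ is the size of its support. We set $\sgn(0)=0$, and measure KL divergence in nats.

\subsection{Fourier Analysis of Boolean Functions}

For $\gamma\in\F_2^n$, let $\chi_\gamma(x)=(-1)^{\langle\gamma,x\rangle}$ and $\fhat(\gamma)=\E_x[f(x)\chi_\gamma(x)]$. We use Parseval's identity and the identity
\begin{equation}\label{eq:u2}
\sum_\gamma\hat g(\gamma)^4=\E_{x,h,h'}[g(x)g(x+h)g(x+h')g(x+h+h')]
\end{equation}
for real-valued $g$. These and the next fact can be found in \cite{OD14}.

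\begin{fact}[Hypercontractivity]\label{fact:hc}
Let $G=\sum_Uc_U\prod_{i\in U}\xi_i$ be a real multilinear polynomial in independent uniform signs $\xi_i$. For every $p\ge2$, we have $\|G\|_p^2\le\sum_U(p-1)^{|U|}c_U^2$.
\end{fact}

\subsection{Interactive Proofs for Top Characters}

A set $\Lambda\subseteq\F_2^n$ is \emph{$\eps$-top} for $f$ if $|\fhat(\gamma')|\le|\fhat(\gamma)|+\eps$ for all $\gamma\in\Lambda$ and $\gamma'\notin\Lambda$. The model is that of \cite{GJK24}. The verifier has private coins and private uniform examples, and the honest prover has membership queries. A cheating prover is computationally unbounded and knows $f$.

\begin{definition}\label{def:cert}
In an \emph{$(\eps,\delta)$-certification protocol}, both parties are given a set $\Lambda$ of size $t$, and the following hold for every $f$.
\begin{itemize}
\item \textbf{Completeness:} If $\Lambda$ is $\eps/3$-top, the honest prover makes the verifier accept with probability at least $1-\delta$.
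\item \textbf{Soundness:} If $\Lambda$ is not $\eps$-top, no prover makes the verifier accept with probability more than $\delta$.
\end{itemize}
The verifier is \emph{label-oblivious} if it uses the labels of its examples only after the interaction has ended.
\end{definition}

A certification protocol yields a \emph{learning protocol} with one more message: the prover sends $\Lambda$, and the verifier outputs it if the certification succeeds. The honest prover finds an $\eps/3$-top set with probability $1-\delta$, in time $\poly(n,t,1/\eps,\log(1/\delta))$, as follows. It runs the Goldreich--Levin algorithm \cite{GL89} to get a list containing every $\gamma$ with $|\fhat(\gamma)|\ge\eps/3$, and pads the list to size at least $t$. It then estimates each listed coefficient to within $\eps/6$, and keeps the $t$ characters whose estimates are largest in absolute value.

\subsection{Delegation and Pseudorandomness}

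For $G\colon\{0,1\}^m\to\F$, let $\widetilde G\colon\F^m\to\F$ be its multilinear extension. A family of sets $\Pi_w\subseteq\{0,1\}^{2^m}$ is \emph{$S$-parallel} if membership of $G$ in $\Pi_w$ is decided, on input $(w,G)$, by $O(\log S)$-space uniform circuits of size $S\ge2^m+|w|$ and depth $\polylog(S)$.

\begin{fact}[GKR protocol \cite{GKR08}; see also \cite{Tha22}]\label{fact:gkr}
Let $\Pi$ be $S$-parallel. There is a public-coin protocol in which the verifier knows $w$, has no access to $G$, and either rejects or outputs a pair $(z,v)\in\F^m\times\F$. If $G\in\Pi_w$, the honest prover always obtains a pair with $\widetilde G(z)=v$. If $G\in\{0,1\}^{2^m}\setminus\Pi_w$, any prover obtains such a pair with probability at most $1/20$.

The protocol has $\polylog(S)$ rounds and communication. The verifier runs in time $(|w|+1)\polylog(S)$ and the prover in time $\poly(S)$. The field $\F$ has characteristic $2$, and its size can be taken to be an arbitrarily large polynomial in $S$.\footnote{The original protocol ends with a claim about a different low-degree extension of the input. One more sumcheck turns it into a claim about the multilinear extension.}
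\end{fact}

\begin{fact}[Nisan's generator \cite{Nis92}]\label{fact:nisan}
Let $\ell=M+\log(NB/\zeta)$. There is a generator with seed length $O(\ell^2)$ that outputs $N$ blocks of $M$ bits, and fools to error $\zeta$ every width-$B$ branching program that reads the blocks once, in order. Each block is computable from the seed and its index in time $\poly(\ell)$.
\end{fact}

\section{Proofs of Proximity with One Query per Row}\label{sec:fold}

This section gives a general protocol for properties of matrices. Its communication is roughly the length of one row.

\begin{theorem}\label{thm:fold}
Let $R$ and $b\ge64$ be powers of two, and let $\Pi_w\subseteq\{0,1\}^{R\times b}$ be $S$-parallel. There is a protocol between a prover holding $(w,F)$ and a verifier holding $w$, after which the verifier reads exactly one entry in each row of $F$. The positions of these entries depend only on its coins.
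\begin{itemize}
\item \textbf{Completeness:} If $F\in\Pi_w$, the honest prover always makes the verifier accept.
\item \textbf{Soundness:} If $F$ differs from every member of $\Pi_w$ in at least $b/64$ entries, the verifier rejects with probability at least $1/128$, for every prover.
\end{itemize}
The protocol has $\polylog(S)$ rounds. The prover sends $b\cdot\polylog(S)$ bits and runs in time $\poly(S)$. The verifier sends $\polylog(S)$ bits and runs in time $(R+b+|w|)\polylog(S)$.
\end{theorem}

\begin{proof}
Let $m=\log_2(Rb)$, $m_0=\log_2b$, $D=b/64$ and $K=8D$. Take $\F$ as in Fact~\ref{fact:gkr}, with $|\F|\ge\max\{2^m,20m^2\}$. Fix $e_1,\dots,e_m\in\F$ that are linearly independent over $\F_2$. Let $A_k$ be the span of $e_1,\dots,e_k$, which we also identify with $\{0,1\}^k$. Index the entries of $F$ by $A_m$, so that the rows are the cosets of $A_{m_0}$.

The \emph{syndrome} of an $\F$-valued function $G$ on a subset of $\F$ is
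\[
\syn(G)=\Bigl(\sum_pG(p)\,p^l\Bigr)_{0\le l<K}.
\]
By the Vandermonde determinant, a nonzero function with zero syndrome has weight more than $K$, and on any domain of size at least $K$ every syndrome is attained. The syndrome of $p\mapsto G(p+\pi)$ is $B_\pi\syn(G)$, for an invertible matrix $B_\pi$. Indeed, $(p+\pi)^l$ is the product of $p^{2^i}+\pi^{2^i}$ over the nonzero binary digits $i$ of $l$. This also shows that $B_\pi$ is a Kronecker product of $2\times2$ matrices, so it can be applied with $O(K\log K)$ field operations.

A \emph{level-$k$ assertion} is a triple $(\sigma,z,v)\in\F^K\times\F^k\times\F$. A function $G\colon A_k\to\F$ satisfies it if $\syn(G)=\sigma$ and $\widetilde G(z)=v$. The protocol below describes the messages of the honest prover. The functions $F_k$ are determined by $F$ and the coins of the verifier.

\begin{protocol}[Folding a matrix onto one row]\label{prot:fold}\leavevmode
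\begin{enumerate}
\item The prover sends $\sigma=\syn(F)$, and the verifier checks that $\sigma_{2l}=\sigma_l^2$ for all $l<K/2$. They run the protocol of Fact~\ref{fact:gkr} to get $(z,v)$. This gives a level-$m$ assertion about $F_m=F$.
\item For $k=m,\dots,m_0+1$, with current assertion $(\sigma,z,v)$ and $z=(z',z_k)$:
\begin{enumerate}
\item The prover sends the syndrome $\sigma^0$ of the restriction of $F_k$ to $A_{k-1}$. Let $\sigma^1=\sigma+\sigma^0$.
\item The verifier sends a uniform $\pi'\in A_{k-1}$. Let $\pi_k=\pi'+e_k$. For $p\in A_{k-1}$, let $F^0(p)=F_k(p)$ and $F^1(p)=F_k(p+\pi_k)$.
\item Viewing $\pi'$ as a vector in $\{0,1\}^{k-1}$, the prover sends the polynomials $q_c(Y)=\widetilde{F^c}(z'+Y\pi')$ for $c=0,1$, each of degree less than $k$. The verifier checks that $(1+z_k)q_0(0)+z_kq_1(1)=v$.
\item The verifier sends uniform $r,\zeta\in\F$. Let $F_{k-1}=F^0+rF^1$. The new assertion is
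\[
\bigl(\sigma^0+rB_{\pi_k}\sigma^1,\ \ z'+\zeta\pi',\ \ q_0(\zeta)+rq_1(\zeta)\bigr).
\]
\end{enumerate}
\item The prover sends $G=F_{m_0}$. The verifier checks that $G$ satisfies the last assertion, and that $G(p^*)=F_{m_0}(p^*)$ for a uniform $p^*\in A_{m_0}$.
\end{enumerate}
\end{protocol}

\paragraph{Parameters:}
The value $F_{m_0}(p^*)$ is a known linear combination of the entries of $F$ on $p^*+\mathrm{span}(\pi_{m_0+1},\dots,\pi_m)$. Since $\pi_k\in e_k+A_{k-1}$, this set meets each row exactly once. In Step 3, the verifier computes $\syn(G)$ as the first $K$ coefficients of $\sum_pG(p)/(1-pY)$. This takes $b\cdot\polylog(S)$ time, by divide and conquer and fast polynomial multiplication. The other bounds are immediate.

\paragraph{Completeness:}
The check in Step 1 passes because $F$ is Boolean. In characteristic $2$, we have $\widetilde{F^1}(z'+\pi')=\widetilde{F_k}(z',1)$. Hence the check in Step 2(c) passes, and every $F_k$ satisfies its assertion.

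\paragraph{Soundness:}
Let $d_k$ be the minimum of $D$ and the Hamming distance from $F_k$ to the set of functions that satisfy the level-$k$ assertion. Set $d_k=D$ if the verifier has already rejected.

We first show that $d_m=D$ with probability at least $19/20$. At most one function $G$ at distance less than $D$ from $F$ has syndrome $\sigma$. If there is none, we are done. Otherwise, the check in Step 1 gives $\sum_p(G(p)+G(p)^2)(p^2)^l=0$ for all $l<K/2$. Since $|G+G^2|<D$ and squaring is injective, $G=G^2$. Thus $G$ is Boolean, lies outside $\Pi_w$, and is fixed before the GKR protocol starts. Fact~\ref{fact:gkr} now gives the claim.

Next, consider one iteration after Step 2(a). Choose $E^0$ and $E^1$ of least weight, on $A_{k-1}$ and $e_k+A_{k-1}$ respectively, so that adding them to the two halves of $F_k$ gives syndromes $\sigma^0$ and $\sigma^1$. They are fixed before $\pi'$ is chosen.

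Suppose that $\max\{|E^0|,|E^1|\}\ge2D$. Then, for each $\pi'$, at most one value of $r$ lets a correction of weight less than $D$ give $F_{k-1}$ its asserted syndrome. Indeed, given such corrections for two values of $r$, linear combinations of them would correct each half separately with weight less than $2D$. So $d_{k-1}=D$, except with probability $1/|\F|$.

Otherwise, let $E(p)=E^0(p)+rE^1(p+\pi_k)$. Then $|E|<4D$, and $F_{k-1}+E$ has the asserted syndrome. As $5D\le K$, no other function at distance less than $D$ from $F_{k-1}$ has this syndrome. There are two cases.
\begin{itemize}
\item If $|E^0|+|E^1|<d_k$, then the corrected version of $F_k$ violates the evaluation part of the level-$k$ assertion. So if the check in Step 2(c) passes, $(q_0,q_1)$ is not the pair of polynomials of the corrected function. By the Schwartz--Zippel lemma in $(\zeta,r)$, the function $F_{k-1}+E$ violates the new assertion, except with probability $m/|\F|$. In that event $d_{k-1}=D$.
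\item If $|E^0|+|E^1|\ge d_k$, let $Z$ count the points $p$ at which $E^0(p)$ and $E^1(p+\pi_k)$ are both nonzero. Then $\E Z\le4D^2/2^{k-1}$. For $r\ne0$, we have $d_{k-1}\ge\min\{D,|E|\}\ge d_k-2Z$.
\end{itemize}
In every case, the conditional expectation of $d_{k-1}$ is at least $d_k-Dm/|\F|-8D^2/2^{k-1}$. Summing over $k$ gives
\[
\E d_{m_0}\ge\frac{19D}{20}-\frac{Dm^2}{|\F|}-\frac{16D^2}{b}\ge\frac D2 .
\]
Because of Step 3, the verifier rejects with probability at least $\E d_{m_0}/b\ge1/128$.
\end{proof}

\section{Time-Efficient Interactive Goldreich--Levin Protocol}

By the discussion after Definition~\ref{def:cert}, it suffices to construct a certification protocol.

\begin{theorem}[Formal version of Theorem~\ref{thm:intro-upper}]\label{thm:upper}
Let $1/\eps\le s\le\eps^{-4/3}$, $0<\delta\le1/3$ and $\lambda=\log(1/\delta)$. For all $n$ and $t$, there is an $(\eps,\delta)$-certification protocol with a label-oblivious verifier and the parameters
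\[
\left[\begin{array}{rl}
\textsf{verifier's random examples:}&O(\lambda s)\\
\textsf{prover's queries:}&O(\lambda\eps^{-4}s^{-1}\log(t/\eps))\\
\textsf{bits sent by the prover:}&\lambda\cdot\Ot(\eps^{-4}s^{-2})\\
\textsf{bits sent by the verifier:}&\lambda\cdot\Ot(ns)\\
\textsf{rounds:}&\lambda\cdot\polylog(t/\eps)\\
\textsf{verifier's running time:}&\lambda\cdot\Ot(n(t+s)+\eps^{-4}s^{-2})\\
\textsf{prover's running time:}&\lambda\cdot\poly(n,t,1/\eps)
\end{array}\right].
\]
There is also a two-message certification protocol with the same numbers of examples and queries. Its prover sends one bit per query, and its verifier runs in time $\lambda\cdot\poly(n,t,1/\eps)$.
\end{theorem}

Section~\ref{sec:test} reduces certification to a property of a matrix of values of $f$. Section~\ref{sec:protocol} plants the examples in this matrix.

\subsection{A Robust Test from Short Rows}\label{sec:test}

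Let $\alpha=\eps/12$, and let $R$ be the power of two in $[12s,24s)$. Since $24<12^{4/3}$, we have $1/\alpha\le R\le\alpha^{-4/3}$. Put
\[
\tau=\frac{\alpha^2}{100\sqrt R},\qquad t'=t+\tau^{-2},\qquad M=\bigl\lceil\log_2(48t'^2/\tau^2)\bigr\rceil=O(\log(t/\eps)).
\]
For a large absolute constant $C_0$, let $b$ be the least power of four that is at least $C_0M/(\alpha^4R^2)$. Put
\[
N=Rb,\qquad\Delta=\frac\alpha8\min\{1,\alpha\sqrt b\}.
\]
These choices give
\begin{equation}\label{eq:params}
\Delta\ge\frac1{8R},\qquad N\Delta^2\ge\frac{C_0M}{64}.
\end{equation}
The first inequality holds because $\alpha\ge1/R$ and $\alpha^2\sqrt b\ge1/R$. The second holds because $Rb\alpha^2\ge C_0M/(\alpha^2R)\ge C_0M$ and $Rb^2\alpha^4\ge(C_0M)^2/(\alpha^4R^3)\ge C_0M$.

\paragraph{The matrix.}
A \emph{layout} consists of three independent uniform objects: a matrix $L\in\F_2^{n\times M}$, shifts $a_1,\dots,a_R\in\F_2^n$, and a seed for Fact~\ref{fact:nisan} with width $(2N+1)^2$ and error $10^{-4}2^{-M}$. The seed generates points $y_{ij}\in\F_2^M$ for $i\in[R]$ and $j\in[b]$, row by row. Define
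\[
F_{ij}=f(a_i+Ly_{ij}).
\]
For a sign matrix $G$ and $u\in\F_2^M$, our statistic is
\[
T_G(u)=\frac1R\sum_{i=1}^R\Bigl|\frac1b\sum_{j=1}^bG_{ij}\,\chi_u(y_{ij})\Bigr|.
\]
Changing one entry of $G$ changes $T_G(u)$ by at most $2/N$.

For $x\in[0,1]$, let $\psi(x)$ be the expected absolute value of the average of $b$ independent signs of mean $x$. Set $\psi(x)=\psi(0)$ for $x<0$, and $\psi(x)=\psi(1)$ for $x>1$.

\begin{claim}\label{clm:psi}
The function $\psi$ is nondecreasing, and $\psi(x+\alpha)\ge\psi(x)+\Delta$ for $0\le x\le1-\alpha$.
\end{claim}

\begin{proof}
Let $S_j$ be a sum of $j$ independent signs of mean $x$, and let $k=b/2-1$. Differentiating in the mean of each sign gives, on $[0,1]$,
\[
\psi'(x)=\E[\sgn S_{b-1}],\qquad\psi''(x)=(b-1)\Pr[S_{b-2}=0]=(b-1)\binom{2k}k4^{-k}(1-x^2)^k .
\]
Thus $\psi'(0)=0$ and $\psi''\ge0$. We have $\binom{2k}k4^{-k}\ge1/(2\sqrt k)\ge1/\sqrt{2b}$. For $x\le1/\sqrt b$ we also have $(1-x^2)^k\ge1/2$, and so $\psi''(x)\ge\sqrt b/4$. Therefore $\psi'(x)\ge\frac14\min\{1,x\sqrt b\}$ on $[0,1]$. This lower bound is nondecreasing, and its integral over $[0,\alpha]$ is at least $\Delta$.
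\end{proof}

Let $H=\Lambda\cup\{\gamma:|\fhat(\gamma)|\ge\tau\}$. By Parseval's identity, $|H|\le t'$. When $\gamma\mapsto L^{\top}\gamma$ is injective on $H$, define $\phi_u=|\fhat(\gamma)|$ if $u=L^{\top}\gamma$ for some $\gamma\in H$, and $\phi_u=0$ otherwise. Call a layout \emph{good} if this map is injective on $H$ and
\begin{equation}\label{eq:good}
\psi(\phi_u-\alpha)-\Delta/4\le T_F(u)\le\psi(\phi_u+\alpha)+\Delta/4\qquad\text{for all }u\in\F_2^M.
\end{equation}

\begin{lemma}\label{lem:good}
For every $f$ and $\Lambda$, the layout is good with probability at least $0.999$.
\end{lemma}

\begin{proof}
Injectivity fails with probability at most $t'^22^{-M}\le10^{-4}$.

Write $f=f_1+f_2$, where $f_1=\sum_{\gamma\in H}\fhat(\gamma)\chi_\gamma$. Then $\sum_\gamma\hat f_2(\gamma)^4\le\tau^2$. By Cauchy--Schwarz, $\|f_2\|_\infty\le1+\sqrt{t'}\le2\sqrt{t'}$. Apply \eqref{eq:u2} to $g_i(y)=f_2(a_i+Ly)$. When $h,h'\in\F_2^M$ are linearly independent, the triple $(a_i+Ly,Lh,Lh')$ is uniform. They are dependent with probability at most $3\cdot2^{-M}$. Hence
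\[
\E_{L,a_i}\sum_u\hat g_i(u)^4\le\tau^2+48t'^22^{-M}\le2\tau^2 .
\]
By Markov's inequality, $|\hat g_i(u)|\le\alpha$ for all $i$ and $u$, except with probability $2R\tau^2/\alpha^4=2\cdot10^{-4}$.

Fix $L$ and shifts for which both events hold. Let
\[
z_i(u)=\E_y[f(a_i+Ly)\chi_u(y)]=\hat g_i(u)+\sum_{\gamma\in H:\,L^{\top}\gamma=u}\fhat(\gamma)\chi_\gamma(a_i).
\]
The last sum has at most one term, so $|z_i(u)|$ is within $\alpha$ of $\phi_u$.

Suppose first that the $y_{ij}$ are independent and uniform. Then $\E T_F(u)=\frac1R\sum_i\psi(|z_i(u)|)$, which lies between $\psi(\phi_u-\alpha)$ and $\psi(\phi_u+\alpha)$. By McDiarmid's inequality and \eqref{eq:params}, condition \eqref{eq:good} fails for a given $u$ with probability at most $2\exp(-N\Delta^2/32)\le10^{-4}2^{-M}$.

For fixed $f$, $L$, shifts and $u$, this failure is decided by a branching program of width $(2N+1)^2$. It stores the partial sum of the current row and the total of the absolute sums of the earlier rows. Using the generator therefore adds at most $10^{-4}2^{-M}$ to the probability. A union bound over $u$ finishes the proof.
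\end{proof}

\paragraph{The test.}
Let $U=\{L^{\top}\gamma:\gamma\in\Lambda\}$, and let $w$ consist of $U$, the seed and the parameters. A sign matrix $G$ belongs to $\Pi_w$ if, for some multiple $\theta\in[0,1]$ of $\alpha$,
\[
T_G(u)\ge\psi(\theta-\alpha)-\Delta/4\ \text{ for all }u\in U,\qquad
T_G(u)\le\psi(\theta+6\alpha)+\Delta/4\ \text{ for all }u\notin U.
\]

\begin{lemma}\label{lem:robust}
Fix a good layout. If $\Lambda$ is $\eps/3$-top, then $F\in\Pi_w$. If $\Lambda$ is not $\eps$-top, then $F$ differs from every member of $\Pi_w$ in at least $b/64$ entries.
\end{lemma}

\begin{proof}
Let $\theta^*=\min_{\gamma\in\Lambda}|\fhat(\gamma)|$. If $\Lambda$ is $\eps/3$-top, choose $\theta$ with $\theta\le\theta^*<\theta+\alpha$. Then $\phi_u\ge\theta$ for $u\in U$, and $\phi_u\le\theta^*+4\alpha\le\theta+5\alpha$ for $u\notin U$. So \eqref{eq:good} gives $F\in\Pi_w$.

Now suppose that some $G\in\Pi_w$, with threshold $\theta$, differs from $F$ in fewer than $b/64$ entries. By \eqref{eq:params}, $|T_G(u)-T_F(u)|\le1/(32R)\le\Delta/4$ for all $u$. Together with \eqref{eq:good}, this gives
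\[
\psi(\phi_u+\alpha)>\psi(\theta-\alpha)-\Delta\ \text{ for }u\in U,\qquad
\psi(\phi_u-\alpha)<\psi(\theta+6\alpha)+\Delta\ \text{ for }u\notin U.
\]
By Claim~\ref{clm:psi}, $\phi_u>\theta-3\alpha$ for $u\in U$, and $\phi_u<\theta+8\alpha$ for $u\notin U$. By injectivity, every $\gamma\in H\setminus\Lambda$ is mapped outside $U$, so $|\fhat(\gamma)|<\theta^*+11\alpha$. Every $\gamma\notin H$ has $|\fhat(\gamma)|<\tau<\eps$. Hence $\Lambda$ is $\eps$-top.
\end{proof}

\subsection{Interactive Protocol for Certifying Top Characters}\label{sec:protocol}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Encode signs as bits. The family $\Pi$ is $\poly(t/\eps)$-parallel. Indeed, there are $\poly(t/\eps)$ pairs $(u,\theta)$, and each $y_{ij}$ is computed in polylogarithmic time. The statistics and the rational thresholds are then obtained by iterated sums and products of integers. Also, $|w|=\Ot(t)$. One run of the protocol is as follows.

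\begin{protocol}[Certifying a list $\Lambda$]\label{prot:main}\leavevmode
\begin{enumerate}
\item The verifier privately tosses all its coins for Protocol~\ref{prot:fold}. They determine the entries $(i,j_i)$, for $i\in[R]$, that will be read.
\item The verifier draws $L$, the seed, and $R$ examples $(x_i,f(x_i))$. It sets $a_i=x_i+Ly_{i,j_i}$ and sends the layout.
\item The prover obtains $F$ by making $N$ queries.
\item They run Protocol~\ref{prot:fold} for $\Pi_w$ with the coins from Step 1. The verifier uses $F_{i,j_i}=f(x_i)$ for the final check.
\end{enumerate}
\end{protocol}

For every fixed $L$, seed and coin sequence, the shifts $a_i$ are independent and uniform. So the layout has the distribution of Section~\ref{sec:test}, and it is independent of the coins from Step 1. Conditioned on the layout, Step 4 is an ordinary execution of Protocol~\ref{prot:fold} on $F$.

\paragraph{Completeness:}
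If $\Lambda$ is $\eps/3$-top, Lemmas~\ref{lem:good} and~\ref{lem:robust} and Theorem~\ref{thm:fold} show that an honest run rejects with probability at most $0.001$.

\paragraph{Soundness:}
If $\Lambda$ is not $\eps$-top, the same results show that a run rejects with probability at least $0.999/128>0.007$, for every prover.

\paragraph{Parameters:}
Perform $O(\lambda)$ runs in sequence, with fresh examples and coins, and accept if at most a $0.004$ fraction of them reject. The bounds above hold conditioned on the earlier runs, so Azuma's inequality gives error at most $\delta$. The final checks of all runs can be postponed to the end, which makes the verifier label-oblivious.

One run uses $R=O(s)$ examples and $N=O(M\eps^{-4}/s)$ queries. Computing $U$ and the shifts takes time $\Ot(n(t+s))$, and the layout has $\Ot(ns)$ bits. The remaining costs come from Theorem~\ref{thm:fold}, with $b=O(M\eps^{-4}/s^2)$.

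\paragraph{The two-message variant:}
Choose the positions $j_i$ independently and uniformly, and replace Step 4 as follows. The prover sends a matrix $G$, and the verifier checks that $G\in\Pi_w$ and that $G_{i,j_i}=f(x_i)$ for all $i$. Completeness is unchanged.

Suppose that $\Lambda$ is not $\eps$-top, the layout is good, and $G\in\Pi_w$. Let $c_i$ be the number of wrong entries in row $i$. Then $\sum_ic_i\ge b/64$, so the run accepts with probability $\prod_i(1-c_i/b)\le e^{-1/64}\le1-1/128$. Now perform the $O(\lambda)$ runs in parallel. Except with probability $\delta/2$, at least $99\%$ of the layouts are good. Conditioned on all the layouts and the reply of the prover, the planted positions are still independent and uniform. A Chernoff bound then gives soundness error at most $\delta$.
\end{proof}

\section{Lower Bounds for Certifying Top Characters}

\begin{theorem}[Formal version of Theorem~\ref{thm:intro-lower}]\label{thm:lower}
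There are absolute constants $c,C>0$ such that the following holds. Let $\eps\le c$, $\delta\le1/3$ and $n\ge s+C\log(1/\eps)$. Consider an $(\eps,\delta)$-certification protocol for $\Lambda=\{0\}$, in which the verifier uses $s$ examples and the honest prover makes at most $Q$ queries. Then:
\begin{enumerate}
\item $s\ge c\log(1/\delta)/\eps$;
\item $s\,(Q+\eps^{-2})\ge c\,\eps^{-4}$;
\item $Q\ge c\,\eps^{-8/3}$, if the verifier is label-oblivious.
\end{enumerate}
No restriction is placed on rounds, communication or running time.
\end{theorem}

The first item follows from a standard indistinguishability argument.

\begin{proof}[Proof of Item 1]
Let $\mu\in(\eps,2\eps]$ be a multiple of $2^{2-n}$. Choose sign functions $g_+\ge g_-$ on $\F_2^{n-1}$ with means $\pm\mu$, and set $f_\pm(0,x)=1$ and $f_\pm(1,x)=g_\pm(x)$. The coefficients of $f_\pm$ at $0$ and at $(1,0,\dots,0)$ are $(1\pm\mu)/2$ and $(1\mp\mu)/2$. All the others have absolute value at most $(1-\mu)/2$, since $|\hat g(0)|+|\hat g(\gamma)|\le1$ for every sign function $g$ and $\gamma\ne0$. So $\{0\}$ is $0$-top for $f_+$, and is not $\eps$-top for $f_-$.

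The two functions differ on at most an $\eps$ fraction of the points. On input $f_-$, a prover that behaves like the honest prover for $f_+$ is therefore accepted with probability at least $(1-\eps)^s-\delta$. Hence $(1-\eps)^s\le2\delta$.
\end{proof}

\subsection{The Null and Planted Experiments}

Let $\beta=2\eps\le1/8$. In the \emph{null experiment}, $f$ is uniformly random and the prover is honest. In the \emph{planted experiment}, $\gamma\in\F_2^n$ is uniform, the values $f(x)$ are independent with means $\beta\chi_\gamma(x)$, and the prover cheats in a way specified below. Hoeffding's inequality and a union bound show that each of the following has probability at least $0.99$: the set $\{0\}$ is $\eps/3$-top in the null experiment, and it is not $\eps$-top in the planted one.

In both experiments, we condition the example points $X=(x_1,\dots,x_s)$ on being linearly independent. This changes any probability by at most $2^{s-n}\le0.01$. Completeness and soundness now imply, for every cheating prover,
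\begin{equation}\label{eq:gap}
\Pr_{\mathrm{null}}[\text{accept}]-\Pr_{\mathrm{planted}}[\text{accept}]\ge1/4.
\end{equation}

We may assume that the honest prover never repeats a query. Our cheating provers run the honest prover and supply the answers to its queries. To answer a query $z$ \emph{with correction $m\in[-1,1]$} means to return $f(z)$ with probability $1/(1+\beta|m|)$, and otherwise to \emph{intervene} and return $-\sgn(m)$. If $f(z)$ has mean $\beta\chi_\gamma(z)$, this answer has mean
\begin{equation}\label{eq:drift}
\frac{\beta(\chi_\gamma(z)-m)}{1+\beta|m|}\in[-2\beta,2\beta].
\end{equation}

\subsection{The Trade-off Between Examples and Queries}

In this subsection, $\E_\gamma$ is an average over a uniform $\gamma\in\F_2^n$. For any sequence of points $z_j$ and answers $g_j\in\{-1,1\}$, define $\rho_0\equiv1$ and
\[
m_j=\E_\gamma[\rho_{j-1}(\gamma)\chi_\gamma(z_j)],\qquad
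d_j(\gamma)=\frac{\beta(\chi_\gamma(z_j)-m_j)}{1+\beta|m_j|},\qquad
\rho_j=\rho_{j-1}\cdot(1+g_jd_j).
\]
By induction, $\rho_j>0$, $\E_\gamma\rho_j=1$ and $|m_j|\le1$, for \emph{every} such sequence. The cheating prover answers the $j$th query with correction $m_j$, which it computes from its own earlier answers.

An \emph{execution} $\omega$ of the null experiment consists of $X$, the coins of both parties, and the values of $f$ at the examples and at the queried points. For the analysis, we append the unqueried examples to the end of the query sequence. This gives distinct points $z_1,\dots,z_J$, with $J\le Q+s$, and answers $g_j=f(z_j)$. Let
\[
\cH=\{j:z_j\in X\},\qquad\xi_j=\chi_\gamma(z_j),\qquad\Gamma(\omega)=\beta\sum_{j\in\cH}|m_j|.
\]
The next two lemmas show that $\Gamma$ controls the advantage of the verifier, and that it is small.

\begin{lemma}\label{lem:ratio}
$\Pr_{\mathrm{planted}}[\mathrm{accept}]\ge\Pr_{\mathrm{null}}[\mathrm{accept}]-3\E_{\mathrm{null}}[\min\{1,\Gamma\}]$.
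\end{lemma}

\begin{proof}
Fix an execution $\omega$, and condition on its $X$ and its coins. The null experiment then produces $\omega$ with probability $2^{-J}$. The planted experiment produces the same labels and answers if three things happen: $f(z_j)=g_j$ for all $j\in\cH$, the prover never intervenes at an example, and it answers $g_j$ at every other $z_j$. By \eqref{eq:drift}, this has probability at least
\[
2^{-J}\E_\gamma\Bigl[\prod_{j\notin\cH}(1+g_jd_j)\prod_{j\in\cH}\frac{1+\beta g_j\xi_j}{1+\beta|m_j|}\Bigr]
=2^{-J}\E_\gamma\Bigl[\rho_J\prod_{j\in\cH}r_j\Bigr].
\]
Here, with $\kappa_j=\beta(|m_j|-g_jm_j)\in[0,2\beta|m_j|]$,
\begin{equation}\label{eq:r}
r_j=\frac{1+\beta g_j\xi_j}{(1+\beta|m_j|)(1+g_jd_j)}=\Bigl(1+\frac{\kappa_j}{1+\beta g_j\xi_j}\Bigr)^{-1}\ge1-3\beta|m_j|.
\end{equation}
Since $\E_\gamma\rho_J=1$, the probability is at least $2^{-J}\max\{0,1-3\Gamma(\omega)\}$. In that event, the verifier decides as it does in $\omega$. These events are disjoint for distinct executions, and summing over the accepting ones proves the lemma.
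\end{proof}

\begin{lemma}\label{lem:small}
Let $p=2+4\beta^2(Q+s)$ and $\eta=\beta^2sp$. If $\eta\le1$, then $\E_{\mathrm{null}}[\min\{1,\Gamma\}]=O(\sqrt\eta)$.
\end{lemma}

\begin{proof}
Draw $\omega$ from the null experiment, and draw $\gamma$ uniformly and independently of it. Let $\mathcal F_j$ be generated by $X$, its labels, all the coins, and $g_1,\dots,g_j$. Define
\[
W_j(\gamma)=\prod_{x\in X}\bigl(1+\beta f(x)\chi_\gamma(x)\bigr)\prod_{i\le j,\ i\notin\cH}\bigl(1+g_id_i(\gamma)\bigr),\qquad W=W_J,
\]
with the sequence held constant after time $J$. The point $z_j$, the function $d_j$ and the event $j\in\cH$ are determined by $\mathcal F_{j-1}$. If $j\notin\cH$, then $g_j$ is a fresh uniform sign. So for each $\gamma$, the sequence $W_j(\gamma)$ is a positive martingale, with
\[
\E W=1,\qquad\E W^2\le(1+4\beta^2)^{Q+s}\le e^p.
\]
Interpolating between these two moments gives $\|W\|_{p/(p-1)}\le(\E W^2)^{1/p}\le e$.

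\paragraph{Expressing $m_j$ through the martingale.}
For $j\in\cH$, let
\[
P_j(\gamma)=\prod_{i\in\cH,\ i>j}(1+\beta g_i\xi_i).
\]
This is a product over the examples that are not among $z_1,\dots,z_j$, so it is determined by $\mathcal F_j$. By \eqref{eq:r},
\[
\frac{W_j}{P_j}=\rho_{j-1}\cdot(1+\beta g_j\xi_j)\prod_{i\in\cH,\ i<j}(1+\beta|m_i|)\,r_i .
\]
Call $j\in\cH$ \emph{early} if $\beta\sum_{i\in\cH,\,i<j}|m_i|\le1$. Again by \eqref{eq:r}, $|\ln(r_i(1+\kappa_i))|\le2\beta\kappa_i\le4\beta^2|m_i|$. So for early $j$, uniformly in $\gamma$,
\[
\frac{W_j}{P_j}=c_j\,\rho_{j-1}\cdot(1+O(\beta)),\qquad\text{where }c_j=\prod_{i\in\cH,\ i<j}\frac{1+\beta|m_i|}{1+\kappa_i}\in[1/e,e].
\]
The number $c_j$ does not depend on $\gamma$. Let $\sigma_j=\sgn(m_j)$ for early $j$, and $\sigma_j=0$ otherwise. For early $j$, we obtain
\[
\sigma_j\E_\gamma[W_j\xi_j/P_j]\ge|m_j|/e-O(\beta).
\]
Put $G=\sum_{j\in\cH}\sigma_j\xi_j/P_j$. For each $\gamma$, the $j$th term of $G$ is determined by $\mathcal F_j$, so the martingale property lets us replace $W_j$ by $W$ under the expectation. Also, $\min\{1,\Gamma\}\le\beta\sum_{j\text{ early}}|m_j|$. By H\"older's inequality over $(\omega,\gamma)$,
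\begin{equation}\label{eq:holder}
\E[\min\{1,\Gamma\}]\le e\beta\,\E[WG]+O(\beta^2s)\le e^2\beta\,\|G\|_p+O(\beta^2s).
\end{equation}

\paragraph{Bounding $\|G\|_p$.}
Fix $\omega$. As $X$ is linearly independent, the $s$ signs $\xi_j$ with $j\in\cH$ are independent and uniform. In terms of these signs,
\[
G=\sum_{j\in\cH}\sigma_j\xi_j\prod_{i\in\cH,\ i>j}\frac{1-\beta g_i\xi_i}{1-\beta^2}.
\]
Every monomial of the $j$th term has least index $j$, so distinct terms share no monomial. Fact~\ref{fact:hc} and $\beta^2sp\le1$ give
\[
\bigl(\E_\gamma|G|^p\bigr)^{2/p}\le s\,p\,(1+p\beta^2)^s(1-\beta^2)^{-2s}=O(sp).
\]
This holds for every $\omega$. Substituting it in \eqref{eq:holder} gives the bound $O(\beta\sqrt{sp}+\beta^2s)=O(\sqrt\eta)$.
\end{proof}

\begin{proof}[Proof of Item 2]
Suppose that $s(Q+\eps^{-2})<c\eps^{-4}$. Then $\beta^2s<4c$ and $\beta^4sQ<16c$, so $\eta=O(c)$. For small enough $c$, Lemmas~\ref{lem:ratio} and~\ref{lem:small} contradict \eqref{eq:gap}.
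\end{proof}

\subsection{Label-Oblivious Verifiers with Many Examples}

When $s$ is large, some queries are likely to be examples. The cheating prover now answers those truthfully, and corrects only the others.

\begin{proof}[Proof of Item 3]
Let $v_j$ be the view of the simulated honest prover when it asks its $j$th query $z_j$. It consists of the coins of that prover, the messages it has received, and the earlier answers. Let $\pi_j$ be the probability that $z_j\in X$ given $v_j$, in the null experiment, and put $\pi^*=\beta^{4/3}$.

We define the cheating prover recursively. Let $m_j$ be the mean of $\chi_\gamma(z_j)$ when $\gamma$ has probability proportional to $\prod_{i<j}(1+g_id_i(\gamma))$. The prover answers with correction $m_j$ if $\pi_j\le\pi^*$, and with correction $0$ otherwise. Let $g_j$ be its answer, and let $d_j(\gamma)$ be the corresponding mean \eqref{eq:drift}.

The \emph{hybrid experiment} is the planted experiment, except that the label of each queried example is replaced by the answer given for it. Labels are not used during the interaction. So the two experiments differ only if the prover intervenes at an example, and $g_j$ has mean $d_j(\gamma)$ even when $z_j\in X$. All expectations below are in the hybrid experiment.

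Let $\Omega$ consist of $X$ and the coins of the verifier. For a fixed view, the joint probability of $(\gamma,\Omega)$ and that view is a function of $\Omega$ times $\prod_i(1+g_id_i(\gamma))$. Hence $\gamma$ and $\Omega$ are independent given the view, and
\[
m_j=\E[\chi_\gamma(z_j)\mid v_j,\Omega],\qquad\pi_j=\Pr[z_j\in X\mid v_j].
\]

\paragraph{Information about the examples.}
A sign of mean $d$ has divergence between $d^2/2$ and $d^2$ from a uniform sign. By the chain rule, $\Omega$ and the final view carry at most $4\beta^2Q$ nats of information about $\gamma$. Let $\nu$ be the conditional law of $(\chi_\gamma(x_i))_{i\le s}$ given them. As $X$ is linearly independent, $\E\KL(\nu\,\|\,\mathrm{uniform})\le4\beta^2Q$. Divergence from a product measure is superadditive, so the squared means of the coordinates of $\nu$ have expected sum at most $8\beta^2Q$.

For each $i$, the sequence $\E[\chi_\gamma(x_i)\mid v_j,\Omega]$ is a martingale. Stopping it when $x_i$ is queried cannot increase its second moment. Therefore
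\begin{equation}\label{eq:info}
\E\sum_j\pi_jm_j^2=\E\sum_{j:\,z_j\in X}m_j^2\le8\beta^2Q.
\end{equation}

\paragraph{Planted versus hybrid.}
By Cauchy--Schwarz and \eqref{eq:info}, the prover intervenes at an example with probability at most
\[
\beta\,\E\sum_{j:\,\pi_j\le\pi^*}\pi_j|m_j|\le\beta\sqrt{\pi^*Q}\sqrt{8\beta^2Q}=O(\beta^{8/3}Q).
\]

\paragraph{Hybrid versus null.}
We bound the divergence of the hybrid law of $\Omega$, the view and the labels from their null law. Given $(v_j,\Omega)$, the answer $g_j$ is uniform if $\pi_j\le\pi^*$, and has mean $\beta m_j$ otherwise. By \eqref{eq:info}, the answers contribute at most
\[
\beta^2\,\E\sum_{j:\,\pi_j>\pi^*}m_j^2\le8\beta^4Q/\pi^*=8\beta^{8/3}Q.
\]
Next, reveal the labels of the unqueried examples one at a time. The label of $x_i$ contributes at most $\beta^2$ times the expected squared conditional mean of $\chi_\gamma(x_i)$. Conditioning on the earlier values $\chi_\gamma(x_{i'})$, in place of their noisy labels, can only increase this. By the chain rule for $\nu$, these labels contribute at most $2\beta^2\E\KL(\nu\,\|\,\mathrm{uniform})\le8\beta^4Q$ in total.

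By Pinsker's inequality, the acceptance probabilities in the null and planted experiments differ by $O\bigl(\beta^{8/3}Q+(\beta^{8/3}Q)^{1/2}\bigr)$. With \eqref{eq:gap}, this gives $Q=\Omega(\eps^{-8/3})$.
\end{proof}

\begin{thebibliography}{CHINS24}\small

\bibitem[AGR25]{AGR25} N.~Amir, O.~Goldreich and G.~N. Rothblum. Doubly sub-linear interactive proofs of proximity. In \emph{ITCS}, 2025.

\bibitem[ASZ18]{ASZ18} J.~Acharya, Z.~Sun and H.~Zhang. Differentially private testing of identity and closeness of discrete distributions. In \emph{NeurIPS}, 2018.

\bibitem[BDF26]{BDF26} M.~Bun, R.~Desai and R.~Ferreira Pinto Jr. Testing distributions against bounded distinguishers. arXiv:2607.15645, 2026.

\bibitem[CHINS24]{CHINS24} M.~C. Caro, M.~Hinsche, M.~Ioannou, A.~Nietner and R.~Sweke. Classical verification of quantum learning. In \emph{ITCS}, 2024.

\bibitem[CMP26]{CMP26} G.~Couteau, N.~Melissaris and T.~Paris. Interactive proofs of proximity for model evaluation. arXiv:2609.32007, 2026.

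\bibitem[DGPP18]{DGPP18} I.~Diakonikolas, T.~Gouleakis, J.~Peebles and E.~Price. Sample-optimal identity testing with high probability. In \emph{ICALP}, 2018.

\bibitem[GJK$^+$24]{GJK24} T.~Gur, M.~M. Jahanara, M.~M. Khodabandeh, N.~Rajgopal, B.~Salamatian and I.~Shinkar. On the power of interactive proofs for learning. In \emph{STOC}, 2024. arXiv:2404.08158.

\bibitem[GKR08]{GKR08} S.~Goldwasser, Y.~T. Kalai and G.~N. Rothblum. Delegating computation: interactive proofs for Muggles. In \emph{STOC}, 2008. Full version in \emph{J.~ACM} 62(4), 2015.

\bibitem[GL89]{GL89} O.~Goldreich and L.~A. Levin. A hard-core predicate for all one-way functions. In \emph{STOC}, 1989.

\bibitem[GOS$^+$11]{GOS11} P.~Gopalan, R.~O'Donnell, R.~A. Servedio, A.~Shpilka and K.~Wimmer. Testing Fourier dimensionality and sparsity. \emph{SIAM J. Comput.} 40(4), 2011.

\bibitem[GR22]{GR22} G.~Goldberg and G.~N. Rothblum. Sample-based proofs of proximity. In \emph{ITCS}, 2022.

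\bibitem[GRSY21]{GRSY21} S.~Goldwasser, G.~N. Rothblum, J.~Shafer and A.~Yehudayoff. Interactive proofs for verifying machine learning. In \emph{ITCS}, 2021.

\bibitem[KM93]{KM93} E.~Kushilevitz and Y.~Mansour. Learning decision trees using the Fourier spectrum. \emph{SIAM J. Comput.} 22(6), 1993.

\bibitem[MS23]{MS23} S.~Mutreja and J.~Shafer. PAC verification of statistical algorithms. In \emph{COLT}, 2023.

\bibitem[Nis92]{Nis92} N.~Nisan. Pseudorandom generators for space-bounded computation. \emph{Combinatorica} 12(4), 1992.

\bibitem[O'D14]{OD14} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem[RR20]{RR20} G.~N. Rothblum and R.~D. Rothblum. Batch verification and proofs of proximity with polylog overhead. In \emph{TCC}, 2020.

\bibitem[RRR16]{RRR16} O.~Reingold, G.~N. Rothblum and R.~D. Rothblum. Constant-round interactive proofs for delegating computation. In \emph{STOC}, 2016.

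\bibitem[RVW13]{RVW13} G.~N. Rothblum, S.~Vadhan and A.~Wigderson. Interactive proofs of proximity: delegating computation in sublinear time. In \emph{STOC}, 2013.

\bibitem[Tha22]{Tha22} J.~Thaler. Proofs, arguments, and zero-knowledge. \emph{Foundations and Trends in Privacy and Security} 4(2--4), 2022.

\end{thebibliography}
\end{document}
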